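\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\etal}{\textit{et al.}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Nn}{N_{\mathrm{new}}}
\DeclareMathOperator{\polylog}{polylog}

\title{A short proof of the quantum retraining bound for decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree that serves a growing dataset has to be rebuilt from time to time. With their algorithm Des-q, Kumar \etal\ showed that a quantum computer can rebuild a clustering-based tree in time polylogarithmic in the number of stored examples, plus the time to load the new ones. We give a short proof of this theorem, with a running time that is no worse in any parameter. The main observation is that the feature weights form a unit vector. Only a few of them can be large, and the rest can be ignored within the error that the theorem already allows. Membership in a node then becomes a cheap deterministic test, and each centroid coordinate or leaf label is obtained from two amplitude estimations. No quantum distance estimation, coherent error reduction or preparation of cluster states is needed.
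\end{abstract}

\section{Introduction}

Labelled data often arrive in batches that are small compared with what is already stored. The standard way to keep a decision tree faithful to all of the data is to train it again after each batch. This takes at least one pass over the $N$ old examples, however few new ones there are.

Kumar, Yalovetzky, Li, Minssen and Pistoia \cite{desq} showed how to avoid that pass for trees whose nodes are split by weighted $k$-means clustering. Their retraining theorem \cite[Theorem 6.1]{desq} has a running time polylogarithmic in $N$. Its proof stacks several quantum procedures. Rows and columns of the data are encoded in amplitudes. Inner products are estimated in superposition, and the estimates are made reliable by a coherent majority vote. These estimates are used to prepare a state for each cluster, and the cluster states enter a second layer of estimation. This suggests a question: \emph{how much of that machinery does the theorem need?}

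We show that one layer of ordinary amplitude estimation is enough. The proof rests on two short lemmas. Lemma~\ref{lem:heavy} assigns examples to clusters deterministically, and Lemma~\ref{lem:mean} averages over a cluster.

Sec~\ref{sec:related} discusses earlier work and Sec~\ref{sec:motivation} explains the idea. Sec~\ref{sec:summary} states the claim and the algorithm. The proof occupies Sec~\ref{sec:construction} and Sec~\ref{sec:retrain}, and Sec~\ref{sec:conclusion} concludes. Appendix~\ref{app:ae} states amplitude estimation, the one result that the proof imports. Appendices~\ref{app:corr} and~\ref{app:linear} give two optional variants.

\subsection{Terminology used in the paper}

\begin{enumerate}
\item There are $n$ stored examples $x_i\in\mathbb{R}^d$ with labels $y_i$. At the first construction $n=N$. At retraining $n=N+\Nn$, with $\Nn\le N$. We write $\|\cdot\|$ for the Euclidean norm and put $\eta_1=\max_i\|x_i\|^2$.
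\item The tree has depth $D\ge1$. Each internal node has $k\ge2$ children, found by $K\ge1$ clustering iterations.
\item The Pearson correlation of feature $j$ with the label is $r_j$. As in \cite[Sec 5.2.3]{desq}, the \emph{feature weights} are $w_j=|r_j|/\|r\|$, so that $\|w\|=1$. We assume that they are defined. The \emph{weighted inner product} is $I_w(x,c)=\sum_{j=1}^d w_jx_jc_j$.
\item The tolerances are $\epsilon,\epsilon_2,\epsilon_3\in(0,1]$ and $\epsilon_1\in(0,\eta_1]$. As in \cite{desq}, the parameter $\Delta\in(0,1/2]$ controls the failure probability of a single estimate.
\end{enumerate}

\section{Related work}\label{sec:related}

Des-q combines the clustering-based trees of Liu \etal\ \cite{liu} with the $q$-means algorithm of Kerenidis \etal\ \cite{qmeans}. In a sequel on random forests, Yalovetzky \etal\ \cite{forest} observed that the feature weights can be updated classically and exactly. We use their observation. Their clustering and tree growth are those of Des-q.

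The closest simplifications concern a single iteration of $q$-means. Cornelissen, Doriguello, Luongo and Tang \cite{cdlt} estimate the sum and the size of a cluster separately. In one of their quantum algorithms they compute the assignments by exact arithmetic. Chen \etal\ \cite{chen} also assign exactly, and they need only uniform superpositions over a plain array. We adopt this view of a cluster as a set with a membership test. Both works use the multivariate quantum mean estimator of \cite{chj}, and their exact assignments read all $d$ features, giving quantum bounds that grow faster than linearly in $d$. The other quantum algorithm in \cite{cdlt} returns to estimating distances in superposition.

Our tools are familiar. Discarding the small coordinates of a unit vector is the basic step of sparse approximation \cite{devore}. Shrinking an estimate so that it cannot exceed the true magnitude is soft thresholding \cite{donoho}. Writing a bounded value into the amplitude of a qubit is the usual route to quantum mean estimation \cite{montanaro}. What we add is the observation that the first of these tools removes the inner quantum layer of Des-q within the stated running time.

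\section{Motivation of our method}\label{sec:motivation}

A centroid has $d$ coordinates. If we estimate them one at a time, and every membership test reads $d$ features, we pay $d^2$. Des-q achieves a bound linear in $d$ by estimating the inner products quantumly. An assignment is then the outcome of a quantum procedure that can fail, and it has to be used coherently inside another such procedure. Most of the difficulty comes from this nesting.

The final bound of Des-q, however, contains the factor $\eta_1^2/\epsilon_1^2$. This is also a bound on the number of weights that exceed $\epsilon_1/\eta_1$, and all the remaining features together change an inner product by at most $\epsilon_1$. We can therefore afford to read every heavy feature, and we may skip all the others.

\section{Summary of results}\label{sec:summary}

\subsection{The tree and its guarantees}

The root holds all indices $[n]$. A node at depth less than $D$ starts from $k$ initial centroids and repeats two steps $K$ times. First it divides its indices into $k$ \emph{clusters}, sending $i$ to the centroid $c$ with the largest score $I_w(x_i,c)$, with ties broken by a fixed rule. Then it replaces each centroid by the mean of its cluster. One more assignment, with the final centroids, defines the children. The clusters formed by a node at depth $l-1$ are said to have depth $l$. Each leaf is labelled with the mean of its $y_i$, which is thresholded at $1/2$ for binary classification.

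We call a run \emph{accurate} if it meets the guarantees of \cite[Theorems 5.2, 5.4, 5.6 and 5.7]{desq}:
\begin{itemize}
\item[(A1)] each correlation is found to within $\epsilon$;
\item[(A2)] each assignment uses values within $\epsilon_1$ of the inner products $I_w(x_i,c)$;
\item[(A3)] each updated centroid is within $\epsilon_2$ of the mean of its cluster in all $d$ coordinates;
\item[(A4)] the mean label of each leaf is found to within $\epsilon_3$.
\end{itemize}
Ref.~\cite{desq} also describes assignment by the least weighted distance $\sum_j w_j(x_{ij}-c_j)^2$. This amounts to subtracting the known number $\frac12I_w(c,c)$ from each score, and our proof covers both rules. Under the distance rule, (A2) is the assignment condition of $\delta$-$k$-means \cite{qmeans} with $\delta=4\epsilon_1$.

\subsection{Assumptions}

We work under the assumptions of \cite[Sec 5.1 and 5.3]{desq}, in the following form.

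\emph{Quantum access.} The data lie in a classical memory that can be read in superposition. The maps $\ket{i,j,0}\mapsto\ket{i,j,x_{ij}}$ and $\ket{i,0}\mapsto\ket{i,y_i}$, and the uniform superposition over $[n]$, each take time $T=\polylog(nd)$. These reads use only the leaves of the KP-trees \cite{kp} in which Des-q stores its data. Writing a number, an arithmetic operation, and a rotation controlled by a number are treated as exact operations of unit cost.

\emph{Bounded entries.} The $x_{ij}$ and $y_i$ are bounded by a constant. After rescaling, which affects only constant factors, they lie in $[-1,1]$.

\emph{Large clusters.} There is a known constant $\beta>0$ such that, as long as the run is accurate, every cluster at depth $l$ has at least $\beta n/k^l$ members. This is the consequence of well-clusterability used in \cite[Appendices G and H]{desq}, where it too is applied to clusters formed from approximate scores.

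The initial centroids may be any vectors of norm at most $\sqrt{\eta_1}$, such as training examples. As in \cite{desq}, choosing them is not counted in the running time.\footnote{Uniformly random examples from each node can be drawn by rejection sampling with the test of Sec~\ref{sec:growth}. A node at depth $l<D$ needs $\bigO(k^{l+1})$ trials in expectation. The expected total is $\bigO(TsDk^{2D}+Tdk^D)$, with $s$ as in Eq~\eqref{eq:tree}, and this is also within $T_{\mathrm{algo}}$.}

\subsection{The retraining bound}

Theorem 6.1 of \cite{desq} says that the tree can be retrained in time $T_{\text{load-new}}+T_{\mathrm{corr}}+T_{\mathrm{algo}}$, where
\begin{align}
T_{\text{load-new}}&=\bigO\big(\Nn d\log^2(\Nn d)\big),\qquad
T_{\mathrm{corr}}=\bigO\big(\polylog(Nd)\,d\eta/\epsilon\big),\notag\\
T_{\mathrm{algo}}&=\bigO\left(\polylog(Nd)\,
\frac{KdD\,k^{2D+1/2}\log^2(k)\log^2(1/\Delta)\,\eta_1^2}{\epsilon_1^2\,\epsilon_2}\right).\label{eq:desq}
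\end{align}
Here $\eta$ is a conditioning parameter, recalled in Appendix~\ref{app:corr}. The bound omits $\epsilon_3$ because it treats labelling as a lower-order cost. We prove it for $\epsilon_3=\epsilon_2$, and indeed for every $\epsilon_3\ge\epsilon_2/(Kd)$.

More precisely, we show that Algorithm~\ref{alg:main} retrains the tree in time $\bigO(\Nn d)+T_{\mathrm{tree}}$, where
\begin{equation}\label{eq:tree}
T_{\mathrm{tree}}=\bigO\left(T\,s\,D\,k^{3D/2+1}\Big(\frac{Kd}{\epsilon_2}+\frac1{\epsilon_3}\Big)\log\frac1\Delta\right),
\qquad s=\min\Big\{d,\frac{\eta_1^2}{\epsilon_1^2}\Big\}\ge1 .
\end{equation}

\begin{algorithm}[ht]
\caption{Tree construction and retraining}\label{alg:main}
\begin{algorithmic}
\Require The examples not yet stored, and the parameters $k,K,D,\epsilon_1,\epsilon_2,\epsilon_3,\Delta,\beta$.
\Ensure The weights, the centroids and the leaf labels.
\State \textbf{Step 1: Load.} Append the examples to the array and update the running sums.
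\State \textbf{Step 2: Weights.} Compute $w$ from the sums, and let $S=\{j:w_j>\epsilon_1/\eta_1\}$.
\State \textbf{Step 3: Cluster.} Define the clusters of the root by scores that use only the features in $S$. Update each coordinate of each centroid by Lemma~\ref{lem:mean}. Do this $K$ times.
\State \textbf{Step 4: Grow.} Apply Step 3 to each child in turn, until the tree has depth $D$.
\State \textbf{Step 5: Label.} Estimate the mean label of each leaf by Lemma~\ref{lem:mean}.
\end{algorithmic}
\end{algorithm}

\section{Tree construction}\label{sec:construction}

\subsection{Data loading}\label{sec:load}

We store the examples in an array. Beside it we keep $\eta_1$ and the $3d+2$ running sums
\[
\sum_i x_{ij},\quad \sum_i x_{ij}^2,\quad \sum_i x_{ij}y_i\quad(j\in[d]),\qquad \sum_i y_i,\quad \sum_i y_i^2 .
\]
Adding one example takes time $\bigO(d)$.

\subsection{Feature weights}\label{sec:weights}

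Following \cite{forest}, we compute the weights classically. The formula
\[
r_j=\frac{n\sum_i x_{ij}y_i-\sum_i x_{ij}\sum_i y_i}
{\sqrt{n\sum_i x_{ij}^2-(\sum_i x_{ij})^2}\,\sqrt{n\sum_i y_i^2-(\sum_i y_i)^2}}
\]
gives $r$, $w$ and $S$ from the running sums in time $\bigO(d)$. So (A1) holds with no error.

\subsection{Clustering}

\subsubsection{Cluster assignment}

In all scores we replace $I_w(x,c)$ by $I_S(x,c)=\sum_{j\in S}w_jx_jc_j$.

\begin{lemma}[Few features decide the assignment]\label{lem:heavy}
The set $S=\{j:w_j>\epsilon_1/\eta_1\}$ has at most $s$ elements. If $\|x\|,\|c\|\le\sqrt{\eta_1}$, then $|I_w(x,c)-I_S(x,c)|\le\epsilon_1$.
\end{lemma}

\begin{proof}
We have $|S|\le d$ and $|S|(\epsilon_1/\eta_1)^2\le\|w\|^2=1$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{j\notin S}w_jx_jc_j\Big|\le\frac{\epsilon_1}{\eta_1}\sum_j|x_jc_j|\le\frac{\epsilon_1}{\eta_1}\|x\|\|c\|\le\epsilon_1 .\qedhere
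\]
\end{proof}

\subsubsection{Centroid update}

Each coordinate of a new centroid is an average over a cluster. We estimate it without overshooting, so that the new centroid again satisfies the norm bound of Lemma~\ref{lem:heavy}.

\begin{lemma}[Averaging over a cluster]\label{lem:mean}
Let $p,\gamma\in(0,1]$ be given. Let $\cC\subseteq[n]$ have at least $pn$ members, and let $\mu$ be the mean over $\cC$ of values $v_i\in[-1,1]$. Suppose that $v_i$ and the bit $[i\in\cC]$ can be computed reversibly from $i\in[n]$ in time $t\ge T$. Then in time $\bigO\big(t\log(1/\Delta)/(\gamma\sqrt p)\big)$ we can find $\bar\mu$ such that, with probability at least $1-\Delta$,
\[
|\bar\mu-\mu|\le\gamma\qquad\text{and}\qquad|\bar\mu|\le|\mu| .
\]
\end{lemma}

\begin{proof}
Put $q=|\cC|/n$, and write $\mu=\cos2\theta$ with $\theta\in[0,\pi/2]$. In time $\bigO(t)$ we can prepare
\[
\frac1{\sqrt n}\sum_{i=1}^n\ket{i}\,\ket{[i\in\cC]}
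\left(\sqrt{\tfrac{1+v_i}2}\,\ket0+\sqrt{\tfrac{1-v_i}2}\,\ket1\right).
\]
The last two qubits read $10$ with probability $q(1+\mu)/2$, and they read $11$ with probability $q(1-\mu)/2$. The square roots of these probabilities are the coordinates of the point
\[
z=\sqrt q\,(\cos\theta,\sin\theta).
\]
Amplitude estimation (Appendix~\ref{app:ae}) finds both coordinates to within $\gamma\sqrt p/10$, in the stated time and with probability at least $1-\Delta$. Since $\|z\|\ge\sqrt p$, the estimated point is then within $\gamma\|z\|/7$ of $z$. Its polar angle $\tilde\theta$ therefore satisfies $|\tilde\theta-\theta|\le\arcsin(\gamma/7)\le\gamma/4$, and so $\cos2\tilde\theta$ is within $\gamma/2$ of $\mu$. Move $\cos2\tilde\theta$ towards zero by $\gamma/2$, stopping at zero if it is reached. The result $\bar\mu$ satisfies both inequalities.
\end{proof}

For coordinate $j$ of a centroid we take $v_i=x_{ij}$, $\gamma=\epsilon_2$ and $p=\beta/k^D$. We do this for all $j\in[d]$, including those outside $S$. The old centroids remain in use until all $k$ new ones are complete.

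\subsection{Tree growth}\label{sec:growth}

We never list the members of a cluster. A cluster is specified by its path from the root, together with the $k$ centroids at each of the at most $D$ nodes on that path. All of these are known classically. To test whether $i$ belongs to the cluster, read $(x_{ij})_{j\in S}$ and check that at each of these nodes the best score points along the path. This is a fixed sequence of at most $s$ reads and $\bigO(kDs)$ arithmetic operations. Hence Lemma~\ref{lem:mean} applies at every depth with
\begin{equation}\label{eq:test}
t=\bigO(TkDs).
\end{equation}

\subsection{Leaf label assignment}

A leaf is a cluster at depth $D$. We apply Lemma~\ref{lem:mean} to it with $v_i=y_i$, $\gamma=\epsilon_3$ and $p=\beta/k^D$.

\subsection{Time complexity for decision tree construction}

\begin{theorem}\label{thm:build}
Under the assumptions of Sec~\ref{sec:summary}, Steps 2--5 of Algorithm~\ref{alg:main} take time $T_{\mathrm{tree}}$. They call Lemma~\ref{lem:mean} at most $M=3Kdk^D$ times, and the run is accurate with probability at least $1-M\Delta$.
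\end{theorem}

\begin{proof}
There are at most $2k^D$ nodes other than the root. So there are at most $2Kdk^D$ calls with $\gamma=\epsilon_2$, and $k^D$ calls with $\gamma=\epsilon_3$. By Eq~\eqref{eq:test}, a call takes time $\bigO(TkDs\,k^{D/2}\log(1/\Delta)/\gamma)$. Adding these up gives Eq~\eqref{eq:tree}. The remaining work is $\bigO(d)$ for the weights and for each centroid, which is of lower order.

For accuracy, suppose that all calls so far have succeeded. Every centroid in use is then an initial one, or is bounded in absolute value, coordinate by coordinate, by a mean of examples. In both cases its norm is at most $\sqrt{\eta_1}$. Lemma~\ref{lem:heavy} gives (A2) for all assignments so far, and Lemma~\ref{lem:mean} gives (A3) and (A4). The run is thus accurate up to this point, so the next cluster to be averaged has at least $\beta n/k^D$ members. The next call therefore fails with probability at most $\Delta$. Summing over the position of the first failure completes the proof.
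\end{proof}

To make the whole tree fail with probability at most $\Delta'$, take $\Delta=\Delta'/M$. The leaves are nonempty, so $k^D\le n$ and $\log M=\bigO(\log(ndK))$. For $K$ polynomial in $nd$, this cost is absorbed by the factor $\polylog(nd)$.

\subsection{Test inference}

A test example descends the tree by the same truncated scores, in classical time $\bigO(kDs)$. In particular, each training example reaches the leaf to whose label it contributed.

\section{Retraining}\label{sec:retrain}

\begin{theorem}\label{thm:main}
Suppose that $N$ examples have been loaded, that $\Nn\le N$ new ones arrive, and that the combined data satisfy the assumptions of Sec~\ref{sec:summary}. Then Algorithm~\ref{alg:main} retrains the tree on all $N+\Nn$ examples, with the guarantee of Theorem~\ref{thm:build}, in time
\[
T_{\mathrm{retrain}}=\bigO(\Nn d)+T_{\mathrm{tree}} .
\]
For $\epsilon_3\ge\epsilon_2/(Kd)$, this is within the bound $T_{\text{\rm load-new}}+T_{\mathrm{corr}}+T_{\mathrm{algo}}$ of \cite[Theorem 6.1]{desq}.
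\end{theorem}

\begin{proof}
Step 1 takes time $\bigO(\Nn d)$ by Sec~\ref{sec:load}. Now apply Theorem~\ref{thm:build} with $n=N+\Nn\le2N$, so that $T=\polylog(Nd)$. The bound in Eq~\eqref{eq:tree} is within that in Eq~\eqref{eq:desq} because
\[
s\le\frac{\eta_1^2}{\epsilon_1^2},\qquad
\frac{3D}2+1\le2D+\frac12,\qquad
\frac{Kd}{\epsilon_2}+\frac1{\epsilon_3}\le\frac{2Kd}{\epsilon_2}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The retraining theorem of Des-q follows from running sums, a threshold on the feature weights, and amplitude estimation applied to a deterministic test. The proof also removes the term $T_{\mathrm{corr}}$ and lowers the exponent of $k$ from $2D+1/2$ to $3D/2+1$.

As in \cite{desq}, the guarantee concerns the accuracy of each clustering step. It says nothing about convergence or about the quality of predictions, and two accurate runs can produce different trees. Our assignment rule may use the whole tolerance $\epsilon_1$, which must be small enough for the large-cluster assumption to hold.

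\appendix

\section{Ingredients}\label{app:ae}

\begin{theorem}[Amplitude estimation {\cite[Theorem 12]{bhmt}}]
Let $U$ be a quantum circuit without measurements that runs in time $t$, and let $a$ be the probability that a designated qubit of $U\ket0$ reads $1$. For every integer $m\ge1$, there is an algorithm running in time $\bigO(mt)$ whose output $\tilde a\in[0,1]$ satisfies
\[
|\tilde a-a|\le\frac{2\pi\sqrt{a(1-a)}}m+\frac{\pi^2}{m^2}
\]
with probability at least $8/\pi^2$.
\end{theorem}

This inequality implies $|\sqrt{\tilde a}-\sqrt a|\le3\pi/m$. That is immediate if $\sqrt{\tilde a}+\sqrt a\le\pi/m$, and otherwise it follows on dividing by $\sqrt{\tilde a}+\sqrt a$. Taking the median of independent runs gives the standard form that we use: $\sqrt a$ can be found to within $\gamma$, with probability at least $1-\Delta$, in time $\bigO(t\log(1/\Delta)/\gamma)$.

\section{Feature weights without running sums}\label{app:corr}

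The running sums add only a constant factor to the cost of loading. Suppose, however, that the old data are handed over in the KP-trees of \cite{desq}, with $\eta_1$ known but without the sums. Then the weights can still be found within $T_{\mathrm{corr}}$. The method is that of \cite[Theorem 5.2]{desq}, and we include a proof for completeness.

The KP-tree of a vector is a binary tree with the entries at its leaves, in which each node stores the sum of the squares below it. It allows the normalized vector to be prepared as a quantum state in time $\polylog(nd)$ \cite{kp}. Appending $\Nn$ consecutive entries changes $\bigO(\Nn+\log n)$ nodes, so updating all columns takes time $\bigO(\Nn d+d\log n)$.

Let $x^{(j)}$ be the $j$-th feature column and $Y$ the label column, with standard deviations $\sigma_j$ and $\sigma_Y$. The parameter $\eta$ of \cite{desq} is a known upper bound, for all $j$, on
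\[
\frac{7\max\{\|x^{(j)}\|^2,\|Y\|^2\}}{n\min\{\sigma_j^2,\sigma_Y^2\}} .
\]
Let $a$, $b$ and $e$ be the unit vectors along $x^{(j)}$, $Y$ and $(1,\dots,1)$. Then $r_j=G/\sqrt{AB}$, where
\[
G=a\cdot b-(a\cdot e)(b\cdot e),\qquad A=1-(a\cdot e)^2,\qquad B=1-(b\cdot e)^2 .
\]
Here $A=n\sigma_j^2/\|x^{(j)}\|^2\ge7/\eta$, and likewise $B\ge7/\eta$.

After a Hadamard gate on the first qubit of $(\ket0\ket a+\ket1\ket b)/\sqrt2$, that qubit reads $1$ with probability $(1-a\cdot b)/2$. Amplitude estimation therefore gives an estimate in $[-1,1]$ of each of the three inner products, to within $\epsilon/\eta$. For all $j$ together this takes time $T_{\mathrm{corr}}$, with failure probability $1/\mathrm{poly}(nd)$. The error in $G$ is at most $3\epsilon/\eta\le(3\epsilon/7)\sqrt{AB}$. The relative errors in $A$ and $B$, and hence in $\sqrt{AB}$, are at most $2\epsilon/7$. Since $|r_j|\le1$, the error in $r_j$ is at most
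\[
\frac{3\epsilon/7+2\epsilon/7}{1-2\epsilon/7}\le\epsilon .
\]
This is (A1). We then define $w$ by normalizing the estimates, as in \cite{desq}. The rest of the proof is unchanged, because it uses only that $w$ is a nonnegative unit vector.

\section{Linear dependence on the assignment precision}\label{app:linear}

The separate bounds of \cite{desq} for one node and for the leaf labels are linear in $\eta_1/\epsilon_1$. Theorem~\ref{thm:main} does not need this dependence, but it can be had for the whole tree by replacing the threshold with randomized rounding. Such rounding is used to preserve inner products in \cite{ak} and to obtain sparse vectors in \cite{qsgd}.

\begin{theorem}
Let $\Lambda=\ln(4n/\Delta)$. A variant of Steps 2--5 runs in the time of Eq~\eqref{eq:tree} with $s$ replaced by $s'=3\Lambda\eta_1/\epsilon_1$. Its run is accurate with probability at least $1-7Kdk^D\Delta$.
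\end{theorem}

\begin{proof}
Put $h=\epsilon_1/\sqrt{\eta_1\Lambda}$. When a centroid $c$ with $\|c\|\le\sqrt{\eta_1}$ is created, round each $u_j=w_jc_j$ to one of the two neighbouring multiples of $h$, independently and without bias. Call the result $\tilde u$, and use $x\cdot\tilde u$ in place of $I_S(x,c)$. The rounding is done once, classically, in time $\bigO(d)$, so the clusters are again fixed sets.

Hoeffding's inequality \cite{hoeffding} says that a sum of independent variables with ranges of lengths $\ell_j$ deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum_j\ell_j^2)$. With $\ell_j=h|x_{ij}|$ it gives
\[
\Pr\big[\,|x_i\cdot\tilde u-I_w(x_i,c)|>\epsilon_1\big]\le2e^{-2\Lambda}\qquad\text{for each }i\in[n].
\]
The number $Z$ of nonzero entries of $\tilde u$ is a sum of independent indicators, and
\[
\mathbb{E}Z\le\sum_j\frac{|u_j|}h\le\frac{\|w\|\|c\|}h\le\frac{\sqrt\Lambda\,\eta_1}{\epsilon_1}.
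\]
We have $\mathbb{E}e^Z\le e^{2\mathbb{E}Z}$ and $s'\ge2\mathbb{E}Z+\Lambda$, so Markov's inequality gives $\Pr[Z>s']\le e^{-\Lambda}$. We abort if $Z>s'$.

Thus, except with probability $2ne^{-2\Lambda}+e^{-\Lambda}\le\Delta$, the scores for $c$ satisfy (A2) for every example and read at most $s'$ features. These are the only properties of Lemma~\ref{lem:heavy} that were used. At most $2(K+1)k^D\le4Kk^D$ centroids are created, and we add their failure events to those in the proof of Theorem~\ref{thm:build}.
\end{proof}

Taking $D=1$ in the centroid term recovers the single-node bound of \cite[Theorem 5.3]{desq}. Since $3D/2+1\le5D/2$, the label term recovers the bound of \cite[Theorem 5.7]{desq} for every $\epsilon_3$. Both comparisons hold up to one further factor $\log(1/\Delta)$.

\end{document}
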